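\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\Rdef}{R^{\circ}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\title{The Limits of Reliable Learning in Human-AI Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Garg, and Kleinberg showed that a fixed deterministic rule for combining calibrated binary predictions either essentially always follows one agent or is sometimes less accurate than all of them. They proposed learning from joint data as the way out. We determine how far this way out leads. Call a learning algorithm \textit{reliable} if its expected loss never exceeds that of the worst agent. In classification, one labeled example can let a reliable learner beat every agent. Yet no finite number of examples lets it output a label that no agent recommends, unless it has seen one agent rule out another's recommendation with certainty. This is the only obstruction: a single reliable algorithm converges to the Bayes error when such vetoes occur, and to the error of the best deferral rule when they do not. We give the corresponding exact answer for every finite decision problem and every bounded, continuous, strictly proper loss. Finally, if an excess loss of $\delta$ is tolerated, there is a sharp threshold at $\log(1/\delta)/I$ examples, where $I$ is the relative entropy from the data distribution to the nearest one in which collaboration is useless. Below the threshold, deferral is asymptotically the best possible. Above it, the Bayes risk is attainable.
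\end{abstract}

\section{Introduction}

A hospital that pairs a radiologist with a diagnostic model must decide how to turn two opinions into one decision. It hopes for \textit{complementarity}, meaning that the pair does better than either member. At the least, it would like some assurance that the pair will not do worse than both.

\citet{peng2025} showed that even this assurance is hard to obtain. In binary classification with calibrated agents, any deterministic rule that always matches the least accurate agent must follow one fixed agent, except at ties and when some agent is certain. Their rule is chosen without data. They conclude that guarantees for human-AI teams should come from learning the joint behavior of the agents and the outcome.

That conclusion needs to be examined. If the joint distribution were known, the Bayes rule would be at least as good as every agent. But a hospital has only finitely many past cases, and a rule fitted to them may again be worse than both agents. We therefore ask: how much of the value of collaboration can be learned from data while keeping the guarantee?

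Here is the setup, informally. Each of $n$ agents gives a calibrated forecast of a label and \textit{recommends} the labels it finds most likely. A learner receives $m$ independent past cases, each consisting of the forecasts, any other visible features, and the true label. It then classifies a new case. The learner is \textbf{reliable} if, for every joint distribution, its expected error is at most that of the worst agent. A \textbf{deferral rule} always outputs a label that some agent recommends, and may choose the agent case by case. A \textbf{veto} occurs when one agent gives probability zero to a label that another recommends.

\begin{theorem}\label{thm:class}
Consider classification under 0-1 loss, with any finite numbers of labels and agents.
\begin{enumerate}
\item[(i)] If vetoes have probability zero, then every reliable learner, whatever its sample size, almost surely outputs a label that some agent recommends.
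\item[(ii)] There is a sequence of deterministic reliable learners, one for each sample size, whose error converges to that of the best deferral rule whenever vetoes have probability zero, and to the Bayes error whenever they have positive probability.
\end{enumerate}
\end{theorem}

Part (i) is a No Free Lunch theorem that survives randomization and any finite amount of joint data. A reliable learner that has seen no veto cannot overrule unanimous agents, however often it has seen them fail on cases like the present one. Part (ii) says that asymptotically nothing else is lost. In particular, rare vetoes anywhere in the input space eventually let the learner overrule the agents everywhere that it is useful to do so.

Two further theorems give the general picture. Theorem~\ref{thm:exact} identifies what takes the place of vetoes and deferral for other losses. Under the Brier loss, for example, any disagreement between the forecasts makes the Bayes risk attainable. Theorem~\ref{thm:threshold} treats approximate guarantees. If the learner may exceed the worst agent's loss by $\delta$, then as $\delta\to0$ the best attainable risk drops from the deferral risk to the Bayes risk at $\log(1/\delta)/I$ examples. We determine the constant $I$ for every distribution, and one learner attains it for all distributions at once.

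Existing positive results on learning to collaborate are of a different kind. Consistency results for learning to defer \citep{mozannar2020} and regret bounds for aggregating calibrated forecasts \citep{guo2026} allow a shortfall that vanishes only in the limit. They do not give the guarantee of \citet{peng2025} at a finite sample size, and Theorem~\ref{thm:class} shows that no classification method that always converges to the Bayes error can give it. The closest work in technique is on monotone learning \citep{bousquet2022}. We discuss these and other connections in Section~\ref{sec:implications}.

The proofs, in Section~\ref{sec:proof}, revolve around \textit{redundant} settings, in which every agent is already Bayes optimal. There a reliable learner cannot afford any suboptimal decision. We show that every veto-free training set could have come from a redundant setting, which gives the impossibility. For the converse, we pair each deferral rule with a counterweight such that a fixed lottery between the two is no worse than a random agent, and we let the data tilt that lottery. Vetoes create a surplus proportional to their frequency, and the learner spends this surplus on testing an unrestricted rule. For the threshold, we show that each bet against redundancy comes with one strategy that is beneficial in every setting where the bet is favorable.

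\section{A No Free Lunch Theorem with Data}\label{sec:results}

Let $\YY$ be a set of $K\ge2$ labels, $A$ a compact metric space of actions, and $\ell:A\times\YY\to[0,1]$ a continuous loss. We extend $\ell$ by linearity to lotteries over $A$ and to beliefs $q\in\Delta(\YY)$. Write
\[
H(q)=\min_{a\in A}\ell(a,q),\qquad B(q)=\{a\in A:\ell(a,q)=H(q)\}.
\]
An agent who forecasts $q$ \textbf{recommends} the actions in $B(q)$. Throughout, we assume that either $A$ is \textbf{finite}, or the loss is \textbf{strictly proper}, meaning that $A=\Delta(\YY)$ and $B(q)=\{q\}$ for all $q$. Classification is the finite case with $A=\YY$ and $\ell(a,y)=\mathbf 1\{a\ne y\}$.

There are $n\ge2$ agents. An \textbf{instance} is a pair $z=(x,\pp)$, where $\pp=(p_1,\dots,p_n)$ is the profile of forecasts and $x$ holds any other visible features. The features lie in a compact metric space $\XX$, which is a single point if only forecasts are visible. Let $\ZZ=\XX\times\Delta(\YY)^n$. An \textbf{example} is an element of $\Omega=\ZZ\times\YY$.

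\begin{definition}
A \textbf{setting} is a Borel distribution $S$ of an example $(Z,Y)$, with $Z=(X,P_1,\dots,P_n)$, in which each agent is calibrated: $\Pr[Y=y\mid P_i]=P_i(y)$ almost surely, for all $i$ and $y$.
\end{definition}

A \textbf{strategy} is a measurable map $C$ from instances to lotteries over actions. Let $\eta_S(z)$ be the conditional law of $Y$ given $Z=z$. The risk of $C$, the risk of agent $i$, and the Bayes risk are
\[
R(C,S)=\EE_S\,\ell(C(Z),Y),\qquad R_i(S)=\EE_S\,H(P_i),\qquad R^*(S)=\EE_S\,H(\eta_S(Z)).
\]
A \textbf{learner} with sample size $m$ maps each training set $D\in\Omega^m$ to a strategy $L(D)$, jointly measurably in $D$ and the instance. Its risk is $R(L,S)=\EE_{D\sim S^m}R(L(D),S)$. Since risk is linear, internal randomness can be absorbed into the output lotteries. The learner is \textbf{deterministic} if these lotteries are all point masses.

\begin{definition}
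A learner $L$ is \textbf{$\delta$-reliable} if $R(L,S)\le\max_iR_i(S)+\delta$ for every setting $S$. It is \textbf{reliable} if this holds with $\delta=0$.
\end{definition}

The definition of \citet{peng2025} is the case of deterministic binary classification with $m=0$, $\delta=0$, and no features. Our constructions meet a stronger standard. Fix any positive weights $\lambda_1,\dots,\lambda_n$ summing to one, and let $R_\lambda(S)=\sum_i\lambda_iR_i(S)$. We will guarantee risk at most $R_\lambda(S)$. The weights may, for instance, be concentrated almost entirely on the human.

What matters is whether the agents' recommendations could all be right at once. Let $\YY(\pp)=\bigcap_i\supp p_i$ be the set of labels that no agent rules out. By calibration, the true label lies in this set almost surely.

\begin{definition}\label{def:reconcile}
The \textbf{reconciling beliefs} and the \textbf{permitted actions} at a profile $\pp$ are
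\[
T(\pp)=\{\eta\in\Delta(\YY(\pp)):B(p_i)\subseteq B(\eta)\text{ for all }i\},\qquad
F(\pp)=\bigcap_{\eta\in T(\pp)}B(\eta),
\]
with $F(\pp)=A$ if $T(\pp)$ is empty. An example $(x,\pp,y)$ is a \textbf{conflict} if no $\eta\in T(\pp)$ has $\eta(y)>0$. A strategy is \textbf{deferential} if it uses only permitted actions.
\end{definition}

Recommended actions are always permitted. Let $\rho(S)$ be the probability of a conflict, and define the \textbf{deferral risk}
\[
\Rdef(S)=\EE_S\min_{a\in F(P_1,\dots,P_n)}\ell(a,\eta_S(Z)).
\]
Then $R^*(S)\le\Rdef(S)\le\min_iR_i(S)$. Three cases illustrate the definitions.

\begin{itemize}
\item \textit{Classification.} Let $U=\bigcup_iB(p_i)$. If $U\subseteq\YY(\pp)$, the uniform distributions on $U$ and on $\YY(\pp)$ both lie in $T(\pp)$. Hence $F(\pp)=U$, and no label in $\YY(\pp)$ gives a conflict. If $U\not\subseteq\YY(\pp)$, then $T(\pp)$ is empty. So conflicts are almost surely the same as vetoes, and without a veto the permitted labels are the recommended ones.
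\item \textit{Abstention.} Add to binary classification an action with constant loss below $\frac12$. No belief now makes both labels optimal. Every case in which one agent recommends $0$ and another recommends $1$ is a conflict.
\item \textit{Strictly proper losses.} If all agents forecast $p$, then $T(\pp)=F(\pp)=\{p\}$. Otherwise $T(\pp)$ is empty. So $\rho(S)$ is the probability that the forecasts are not all equal.
\end{itemize}

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(i)] Every reliable learner outputs a deferential strategy on every training set that contains no conflict. Consequently, if its sample size is $m$, then in every setting $S$,
\[
R(L,S)\ \ge\ R^*(S)+(1-\rho(S))^m\bigl(\Rdef(S)-R^*(S)\bigr).
\]
\item[(ii)] There are learners $L_m$, one for each sample size $m$, such that in every setting $S$ we have $R(L_m,S)\le R_\lambda(S)$ for all $m$, and
\[
\lim_{m\to\infty}R(L_m,S)=\begin{cases}\Rdef(S)&\text{if }\rho(S)=0,\\ R^*(S)&\text{if }\rho(S)>0.\end{cases}
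\]
\end{enumerate}
\end{theorem}

The gap between the two limits can be nearly $\frac12$ in binary classification. Fix $0<\epsilon<\frac18$. Let two agents each forecast label $1$ with probability $\frac12+\epsilon$ or $\frac12+2\epsilon$, the four profiles being equally likely. Let the true probability be $2\epsilon$ if both forecasts are low, $4\epsilon$ if both are high, and $1$ otherwise. Both agents are calibrated and always recommend $1$. Every reliable learner therefore has error $\frac12-\frac32\epsilon$, while the Bayes error is $\frac32\epsilon$.

We now ask what changes if a small amount of harm is tolerated.

\begin{definition}
A setting $N$ is \textbf{redundant} if $R_i(N)=R^*(N)$ for every agent $i$. Let $\NN$ be the set of redundant settings. The \textbf{evidence rate} of a setting $S$ is
\[
I(S)=\inf_{N\in\NN}\KL(S\,\|\,N)\in[0,\infty].
\]
\end{definition}

\begin{theorem}\label{thm:threshold}
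Let $\delta_m\in(0,1]$ satisfy $\frac1m\log(1/\delta_m)\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $I(S)<\theta$, then every sequence of $\delta_m$-reliable learners $L_m$ with sample sizes $m$ satisfies $\liminf_mR(L_m,S)\ge\Rdef(S)$.
\item[(ii)] There is one sequence of learners $L_m$ with $R(L_m,S)\le R_\lambda(S)+\delta_m$ for all $m$ and $S$, such that $\limsup_mR(L_m,S)\le\Rdef(S)$ in every setting, and $R(L_m,S)\to R^*(S)$ in every setting with $I(S)>\theta$.
\end{enumerate}
\end{theorem}

Thus, with $m\sim c\log(1/\delta)$ examples and $\delta\to0$, the best limiting risk is $\Rdef(S)$ when $c<1/I(S)$ and $R^*(S)$ when $c>1/I(S)$. There is no range of $c$ in which the learner can correct the agents' glaring shared errors but not their subtle ones.

As an example, take binary classification in which every agent forecasts the base rate $p\in(\frac12,1)$, while the feature $X\in\{0,1\}$ equals the label. Then $I(S)=\log(1/p)$. To see this, write $N(x,y)$ for the mass that a redundant setting $N$ gives to $(x,y)$ with these forecasts. Redundancy gives $N(0,0)\le N(0,1)$, and calibration gives $N(0,1)+N(1,1)\le p$. So $N$ gives mass at most $p$ to the support of $S$, and $\KL(S\|N)\ge\log(1/p)$. Equality holds for $N(1,1)=p^2$, $N(0,0)=N(0,1)=p(1-p)$, and $N(1,0)=(1-p)^2$.

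\section{Implications for Human-AI Collaboration}\label{sec:implications}

\subsection{What Joint Data Provides}

\paragraph{One example can give complementarity.}
Consider two agents and binary labels, with ties rounded up. The learner sees a single example. If the agents disagree on it and its label is $y$, the learner resolves all future disagreements in favor of $y$. Otherwise it resolves them in favor of agent 1. It follows the agents whenever they agree.

Let $d$ be the probability of disagreement. Given disagreement, let $q$ be the probability of label $1$ and $t$ the probability that agent 1 is right. The learner's accuracy on disagreements is
\[
d\,\bigl(q^2+(1-q)^2\bigr)+(1-d)\,t\ \ge\ \min\{t,1-t\},
\]
so this deterministic learner is reliable. Now take three hidden states $0,1,2$, with masses $\frac12,\frac14,\frac14$ and probabilities $0.1,0.9,0.9$ of label $1$. Let agent $i$ observe only whether the state is in $\{0,i\}$. No agent is ever certain. Each has error $0.30$, and the learner has error $0.22$.

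\paragraph{Deferral is forced, and it is cheap.}
Learning to defer \citep{madras2018,mozannar2020} is usually presented as one design among several. Others fit a new prediction from the agents' outputs \citep{alur2024}. Theorem~\ref{thm:class} gives deferral a special status: when agents never rule out a label, no other design can be reliable. Conversely, Proposition~\ref{prop:wrapper} below makes any algorithm for learning to defer reliable. With equal weights, it triples the sample size and adds $O(\sqrt{\log(nK)/m})$ to the error.

\paragraph{Stronger guarantees are unavailable.}
One might want the guarantee to hold for every training set, or to hold against the best agent. Data helps with neither. Following \citet{peng2025}, call a deterministic binary strategy \textit{non-collaborative} if it follows one fixed agent, with a fixed tie-break, whenever no agent is certain. Their theorem states that every reliable deterministic strategy that sees only the forecasts is non-collaborative.

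\begin{proposition}\label{prop:stronger}
Consider binary classification without features, at any sample size.
\begin{enumerate}
\item[(i)] Suppose a deterministic learner satisfies $R(L(D),S)\le\max_iR_i(S)$ for $S^m$-almost every $D$, in every setting $S$. Then $L(D)$ is non-collaborative whenever $D$ contains no conflict.
\item[(ii)] No learner satisfies $R(L,S)\le\min_iR_i(S)$ in every setting.
\end{enumerate}
\end{proposition}

\subsection{Other Routes to Guarantees}

\paragraph{Robust aggregation.}
\citet{guo2026} define a max-min benchmark for calibrated forecasts and approach it with vanishing regret. With outcome feedback, they approach the best rule based on the profile. \citet{byun2026} give conditions on the covariances of human and AI signals under which a joint rule robustly improves on the human. \citet{nalisnick2026} study whether combining predictions preserves calibration. In adversarial prediction, \citet{evendar2008} trade regret to the best expert against regret to the average. To our knowledge, the best risk compatible with reliability at finite sample sizes has not been determined before.

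\paragraph{Pooling under proper losses.}
When forecasts differ, a suitable pool has lower strictly proper loss than a random forecaster on every outcome \citep{chun2011,neyman2023}. We use this known surplus to pay for learning. Conflicts identify where a similar surplus exists in a finite decision problem.

\paragraph{Monotone learning and testing.}
\citet{bousquet2022} guarantee expected error at most $\frac12$ by choosing empirically between a binary classifier and its negation. They also use a small reserve of risk to pay for mistaken model updates. Our counterweights and our use of surplus adapt these two ideas to a baseline set by the agents, for which a counterweight need not exist. \citet{borgers2004} study related rules that improve on a lottery in expectation. Our selection step is a classical unbiased binomial test, applied after turning losses into coin flips as in treatment choice \citep{stoye2009}. Theorem~\ref{thm:threshold} uses the duality between relative entropy and betting \citep{grunwald2024,larsson2025}. Rejecting redundancy does not by itself make any given strategy safe, and Lemma~\ref{lem:certificate} supplies that step.

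\section{Proofs}\label{sec:proof}

\subsection{Preliminaries}

\paragraph{Standard tools.}
We use the following minimax theorem \citep{fan1953}. If $U$ is compact and convex, $V$ is convex, and $\phi(u,v)$ is real-valued, continuous and convex in $u$, and concave in $v$, then $\min_u\sup_v\phi=\sup_v\min_u\phi$.

We also use the Donsker--Varadhan formula $\KL(S\|N)=\sup_f\{\EE_Sf-\log\EE_Ne^f\}$, where $f$ ranges over continuous functions on $\Omega$ \citep[Lemma 1.4.3]{dupuis1997}. Since $-\log u=\sup_c\{c+1-ue^c\}$, it can be written as
\begin{equation}\label{eq:dv}
\KL(S\|N)=\sup_f\bigl\{\EE_Sf+1-\EE_Ne^f\bigr\}.
\end{equation}

\paragraph{Approximating strategies.}
Call a strategy \textit{continuous} if it is a continuous map from $\ZZ$ to $\Delta(A_0)$ for some finite $A_0\subseteq A$. These strategies form a convex set. Under any setting, every measurable map into $\Delta(A_0)$ is an $L^1$ limit of continuous ones: approximate each coordinate and project onto the simplex. Since $A$ is compact and $\ell$ is continuous, $R^*(S)$ is therefore the infimum of $R(g,S)$ over continuous strategies $g$.

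\begin{lemma}\label{lem:consistent}
There are deterministic learners $L_k^*$ with sample sizes $k$ such that $R(L_k^*,S)\to R^*(S)$ for every $S$. If $A$ is finite, there are also deterministic learners $L_k^\circ$ that output only deferential strategies and satisfy $R(L_k^\circ,S)\to\Rdef(S)$ for every $S$.
\end{lemma}

\begin{proof}
For each finite subset $A_0$ of a countable dense subset of $A$, take a countable uniformly dense family of continuous maps $\ZZ\to\Delta(A_0)$. Round each map to its most likely action, breaking ties in a fixed order. This gives a countable list of deterministic strategies. By the approximation above, any deterministic strategy with values in such an $A_0$ agrees with some member of the list outside a set of arbitrarily small probability. So the infimum of the risks on the list is $R^*(S)$. Let $L_k^*$ minimize empirical risk over the first $k$ members. By Hoeffding's inequality, its risk exceeds the best of these by $O(\sqrt{\log k/k})$. For $L_k^\circ$, first modify each member by replacing any action that is not permitted with the first action recommended by agent 1.
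\end{proof}

\paragraph{Redundant settings.}
Calibration is equivalent to $\EE[u(P_i)(\mathbf 1\{Y=y\}-P_i(y))]=0$ for all $i$, $y$, and continuous $u$. The settings therefore form a convex, weakly compact set. Since $R_i\ge R^*$ and all weights are positive, $N$ is redundant exactly when $R_\lambda(N)\le R(g,N)$ for all continuous strategies $g$. Hence $\NN$ is also convex and compact.

For $N\in\NN$, write $\operatorname{ex}(C,N)=R(C,N)-R_1(N)$. This excess is nonnegative and affine in $N$. A $\delta$-reliable learner has expected excess at most $\delta$ in every redundant setting.

The next construction adapts the $(n+1)$-point setting of \citet{peng2025}, with the label distributions chosen so that every agent is optimal.

\begin{lemma}\label{lem:padding}
Let $z=(x,\pp)$ and $\eta\in T(\pp)$. There are $N\in\NN$ and $c>0$ such that $N(\{(z,y)\})\ge c\,\eta(y)$ for all $y$, and every strategy $C$ satisfies
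\begin{equation}\label{eq:excess}
\operatorname{ex}(C,N)\ \ge\ c\,\bigl(\ell(C(z),\eta)-H(\eta)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Set $q_i=(1+\epsilon)p_i-\epsilon\eta$. Since $\supp\eta\subseteq\supp p_i$, this is a probability vector for small $\epsilon>0$. We claim that also $B(q_i)=B(p_i)$ for small $\epsilon$. For a strictly proper loss, $\eta=p_i=q_i$. For finite $A$, the actions in $B(p_i)$ are tied under both $p_i$ and $\eta$, and hence under $q_i$. The finitely many other actions are strictly worse under $p_i$, and remain so under $q_i$.

Let $N$ be the mixture of the following cells, all with feature $x$.
\begin{center}
\begin{tabular}{llll}
\toprule
cell & mass & forecasts & law of the label\\
\midrule
$0$ & $\epsilon/(n+\epsilon)$ & $\pp$ & $\eta$\\
$i\in\{1,\dots,n\}$ & $1/(n+\epsilon)$ & $p_i$ from agent $i$, $q_i$ from all others & $q_i$\\
\bottomrule
\end{tabular}
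\end{center}
On cells $0$ and $i$ together, agent $i$ forecasts $p_i$ and the label has law $(\epsilon\eta+q_i)/(1+\epsilon)=p_i$. On each other cell its forecast is exact. So $N$ is a setting.

In every cell, every recommended action is optimal for that cell's label law. Thus each $R_i(N)$ is the mass-weighted average of $H$ over the cells. No strategy does better than $H$ in any cell, so $N$ is redundant. Keeping only the contribution of cell $0$ to the excess gives \eqref{eq:excess}, with $c=\epsilon/(n+\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:witness}
If $T(\pp)$ is nonempty, it contains a belief $\bar\eta$ with $B(\bar\eta)=F(\pp)$.
\end{lemma}

\begin{proof}
For a strictly proper loss, $T(\pp)$ is a single point. Let $A$ be finite. If $F(\pp)=A$, any belief in $T(\pp)$ works. Otherwise, for each $a\notin F(\pp)$ choose $\eta_a\in T(\pp)$ with $a\notin B(\eta_a)$, and let $\bar\eta$ be the average of these beliefs. The set $T(\pp)$ is convex, and on it $H$ equals the linear function $\ell(b,\cdot)$ for any $b\in B(p_1)$. Hence $\bar\eta\in T(\pp)$ and $\ell(a,\bar\eta)>H(\bar\eta)$ for every $a\notin F(\pp)$.
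\end{proof}

\paragraph{Choosing between two strategies.}
Let $\beta_k(\alpha)=\bigl(1+\sqrt{2\log(1/\alpha)}\bigr)/\sqrt k$.

\begin{lemma}\label{lem:select}
Given strategies $g,g'$ and a level $\alpha\in(0,1)$, there is a procedure that uses $k$ fresh examples to select one of them, and whose expected risk in every setting $S$ is at most
\[
\min\bigl\{\alpha R(g,S)+(1-\alpha)R(g',S),\ \ R(g,S)+\beta_k(\alpha)\bigr\}.
\]
At level $\frac12$, its expected risk is at most $\min\{R(g,S),R(g',S)\}+3/\sqrt k$.
\end{lemma}

We call this procedure \textit{testing $g$ against $g'$ at level $\alpha$}. Testing at level $0$ means selecting $g'$.

\begin{proof}
For each example $(z,y)$, flip a coin with heads probability $\frac12\bigl(1+\ell(g'(z),y)-\ell(g(z),y)\bigr)$. The number of heads $V$ is binomial with parameters $k$ and $(1+d)/2$, where $d=R(g',S)-R(g,S)$. Let $\xi$ be uniform on $[0,1]$. Select $g$ if $V+\xi\ge c$, where $c$ is the unique threshold that gives this event probability $\alpha$ when $d=0$.

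The probability $\varphi(d)$ of selecting $g$ is nondecreasing, with $\varphi(0)=\alpha$. So $\varphi(d)d\ge\alpha d$ for all $d$. The expected risk is $R(g',S)-\varphi(d)d$, which gives the first bound.

The expected risk also equals $R(g,S)+(1-\varphi(d))d$. Let $\tau=\sqrt{2\log(1/\alpha)/k}$. When $d=0$, Hoeffding's inequality gives $\Pr[V\ge k(1+\tau)/2]\le\alpha$. Hence $c\le\lceil k(1+\tau)/2\rceil$, and $g$ is selected whenever $V\ge k(1+\tau)/2$. If $d\le\tau$, then $(1-\varphi(d))d\le\tau$. If $d=\tau+u$ with $u>0$, Hoeffding's inequality gives
\[
(1-\varphi(d))\,d\le\tau+ue^{-ku^2/2}\le\tau+1/\sqrt k=\beta_k(\alpha).
\]
At level $\frac12$ the procedure is symmetric in $g$ and $g'$, and $\beta_k(\frac12)\le3/\sqrt k$.
\end{proof}

\subsection{Exact Reliability}

We begin with the impossibility results.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Let $D=((z^1,y^1),\dots,(z^m,y^m))$ contain no conflict. For each $j$, choose a reconciling belief $\eta^j$ for the profile of $z^j$ with $\eta^j(y^j)>0$. Let $z=(x,\pp)$ be any instance. If $T(\pp)$ is empty, every action is permitted at $z$. Otherwise take $\bar\eta$ from Lemma~\ref{lem:witness}.

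Apply Lemma~\ref{lem:padding} to each $(z^j,\eta^j)$ and to $(z,\bar\eta)$, and let $N$ be the uniform mixture of the resulting settings. Then $N$ is redundant, and $D$ has positive probability under $N^m$. Every strategy has nonnegative excess in $N$, so reliability forces $\operatorname{ex}(L(D),N)=0$. By \eqref{eq:excess}, the lottery $L(D)(z)$ is supported on $B(\bar\eta)=F(\pp)$. Thus $L(D)$ is deferential.

In a setting $S$, the training set has no conflict with probability $(1-\rho(S))^m$. In that event the output has risk at least $\Rdef(S)$. Otherwise it has risk at least $R^*(S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stronger}]
(i) Let $D$ contain no conflict, and choose $N\in\NN$ under which $D$ has positive probability, as above. For any setting $S$, the set $D$ also has positive probability under $\frac12(S+N)$. All agents have the same risk in $N$, so the hypothesis gives
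\[
R(L(D),S)+\operatorname{ex}(L(D),N)\le\max_iR_i(S).
\]
Hence the fixed strategy $L(D)$ is reliable, and the theorem of \citet{peng2025} applies.

(ii) Choose $z$ with full-support forecasts at which agent 1 recommends only $0$ and agent 2 recommends only $1$. Let $D$ consist of $m$ copies of $(z,0)$. For $j\in\{1,2\}$, build the cells of Lemma~\ref{lem:padding} with $\eta=p_j$. They still form a setting, and $D$ has positive probability under it. Agent $j$'s forecast is exact in every cell. No strategy beats agent $j$, and matching it requires following it at $z$. So $L(D)(z)$ would have to equal both $0$ and $1$.
\end{proof}

We turn to the construction, first for finite $A$. Let $w(\pp)$ be the lottery that draws agent $i$ with probability $\lambda_i$ and then a uniform action from $B(p_i)$. By calibration, $R(w,S)=R_\lambda(S)$. The next lemma is the counterpart of Lemma~\ref{lem:padding}. It shows that every permitted action can be offset, and that every conflict leaves a surplus.

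\begin{lemma}\label{lem:counterweight}
Let $A$ be finite. There is $\kappa\in(0,\frac12]$, depending only on $\ell$ and $\lambda$, with the following property. Every deferential strategy $g$ has a \textbf{counterweight} $g'$ such that, in every setting $S$,
\begin{equation}\label{eq:counterweight}
\kappa R(g,S)+(1-\kappa)R(g',S)\ \le\ R_\lambda(S)-\kappa\rho(S).
\end{equation}
For classification one can take $\kappa=\lambda_{\min}/(K(K+1))$, where $\lambda_{\min}=\min_i\lambda_i$.
\end{lemma}

\begin{proof}
Fix $\pp$ with $\YY(\pp)$ nonempty, and fix $a\in F(\pp)$. Let $W$ be the set of labels in $\YY(\pp)$ that give a conflict. We claim that for all sufficiently small $\kappa>0$,
\begin{equation}\label{eq:vertex}
\kappa\bigl(\ell(a,\eta)-H(\eta)+\eta(W)\bigr)\ \le\ \ell(w(\pp),\eta)-H(\eta)\qquad\text{for all }\eta\in\Delta(\YY(\pp)).
\end{equation}
The polytopes $\{\eta\in\Delta(\YY(\pp)):b\in B(\eta)\}$, for $b\in A$, cover the simplex, and both sides are linear on each. It therefore suffices to check their finitely many vertices. At a vertex where the right side is positive, the inequality holds for small $\kappa$. If the right side is zero, every recommended action is optimal, so $\eta\in T(\pp)$. Then $a\in B(\eta)$ and $\eta(W)=0$ by Definition~\ref{def:reconcile}, and the left side is zero too. This proves the claim. The profile enters only through $(\YY(\pp),B(p_1),\dots,B(p_n))$, which takes finitely many values, so one $\kappa$ works for all $\pp$ and $a$.

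By the minimax theorem and \eqref{eq:vertex},
\[
\min_{a'\in\Delta(A)}\ \max_{\eta\in\Delta(\YY(\pp))}\bigl[\kappa\ell(a,\eta)+(1-\kappa)\ell(a',\eta)+\kappa\eta(W)-\ell(w(\pp),\eta)\bigr]\le0.
\]
Thus some lottery $a'$ satisfies
\begin{equation}\label{eq:pointwise}
\kappa\ell(a,y)+(1-\kappa)\ell(a',y)\le\ell(w(\pp),y)-\kappa\mathbf 1\{y\in W\}\qquad\text{for all }y\in\YY(\pp).
\end{equation}
Fix one such $a'$ in each of the finitely many cases, and put $a'=a$ if $\YY(\pp)$ is empty. Let $g'(z)$ draw $a$ from $g(z)$ and then play $a'$. Taking expectations in \eqref{eq:pointwise} gives \eqref{eq:counterweight}.

For classification, $w(\pp)$ gives each recommended label probability at least $\lambda_{\min}/K$. If there is no veto, then $W$ is empty and $a$ is recommended, so \eqref{eq:vertex} holds for $\kappa\le\lambda_{\min}/K$. If there is a veto, put $\mu=\max_y\eta(y)\ge1/K$. The vetoed label makes the right side at least $\mu\lambda_{\min}/K$, while the left side is at most $\kappa(\mu+1)\le\kappa(K+1)\mu$.
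\end{proof}

\begin{proposition}\label{prop:wrapper}
Let $A$ be finite. Let $L^\circ$ and $L^*$ be any learners with sample size $k\ge1$, where $L^\circ$ outputs only deferential strategies. There is a learner $L$ with sample size $3k$ such that, in every setting $S$,
\begin{align}
R(L,S)&\le R_\lambda(S),\label{eq:w1}\\
R(L,S)&\le R(L^\circ,S)+\beta_k(\kappa)+\kappa/k,\label{eq:w2}\\
R(L,S)&\le R(L^*,S)+\beta_k(\kappa/k)+(1-\rho(S))^k.\label{eq:w3}
\end{align}
\end{proposition}

\begin{proof}
Let $s(\omega)=\kappa$ if the example $\omega$ is a conflict, and $s(\omega)=0$ otherwise. Split the training set into three batches of size $k$.
\begin{enumerate}
\item On the first batch $\omega_1,\dots,\omega_k$, run $L^\circ$ and $L^*$ to obtain $g$ and $g^*$. Set $\alpha=\frac1k\max_ts(\omega_t)$.
\item On the second, test $g$ against its counterweight at level $\kappa$. Call the selected strategy $h$.
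\item On the third, test $g^*$ against $h$ at level $\alpha$, and output the selected strategy.
\end{enumerate}
Condition on the first batch, apply Lemmas~\ref{lem:select} and~\ref{lem:counterweight}, and average. This gives
\begin{equation}\label{eq:surplus}
\EE R(h,S)\le R_\lambda(S)-\EE_Ss,
\end{equation}
and also $\EE R(h,S)\le R(L^\circ,S)+\beta_k(\kappa)$.

Now condition on the first two steps. Since risks lie in $[0,1]$, Lemma~\ref{lem:select} bounds the expected risk of the output by $R(h,S)+\alpha$. We have $\alpha\le\frac1k\sum_ts(\omega_t)$, so $\EE\alpha\le\EE_Ss$. Together with \eqref{eq:surplus}, this proves \eqref{eq:w1}. The bound $\alpha\le\kappa/k$ proves \eqref{eq:w2}. Finally, the first batch contains a conflict except with probability $(1-\rho(S))^k$. When it does, $\alpha=\kappa/k$ and the output has expected risk at most $R(g^*,S)+\beta_k(\kappa/k)$. This proves \eqref{eq:w3}.
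\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
For $m<3$, output $w$. Otherwise let $k=\lfloor m/3\rfloor$. If $A$ is finite, apply Proposition~\ref{prop:wrapper} to the learners of Lemma~\ref{lem:consistent}. The upper bounds on the limit follow from \eqref{eq:w2} and \eqref{eq:w3}. The lower bounds follow from part (i).

Suppose the loss is strictly proper. Here $w(\pp)$ plays $p_i$ with probability $\lambda_i$. Put
\[
s(\pp)=\tfrac12\min_{\eta\in\Delta(\YY)}\bigl[\ell(w(\pp),\eta)-H(\eta)\bigr]\in[0,\tfrac12].
\]
This function is continuous, and it is positive exactly when the forecasts are not all equal. By the minimax theorem, there is a lottery $h(\pp)$ with $\ell(h(\pp),y)\le\ell(w(\pp),y)-s(\pp)$ for all $y$. The pairs of a profile and such a lottery form a compact metric space, so $h$ can be chosen Borel measurable \citep{kuratowski1965}. Thus $h$ satisfies \eqref{eq:surplus} without using data.

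Compute $g^*$ from $L_k^*$ and $\alpha$ from this $s$ as in step 1 above, and run step 3 with this $h$. The proof of \eqref{eq:w1} is unchanged. If $\rho(S)=0$, then $R_\lambda(S)=\Rdef(S)$, and the risk equals this value by part (i). If $\rho(S)>0$, choose $s_0>0$ with $\Pr_S[s\ge s_0]>0$. Then $\alpha\ge s_0/k$ with probability tending to one. Since $\beta_k(s_0/k)\to0$, the risk converges to $R^*(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
In classification, conflicts are almost surely vetoes, and without a veto only recommended labels are permitted. So everything follows from Theorem~\ref{thm:exact} except that the learners can be deterministic.

Take equal weights, the stated $\kappa$, and rational solutions of the rational linear systems \eqref{eq:pointwise}. Apply Proposition~\ref{prop:wrapper} to the deterministic learners of Lemma~\ref{lem:consistent}. The resulting learner makes at most $2k+3$ random choices: the coin flips, the decision at the critical count in each test, and the draw from the final lottery. All their probabilities belong to a finite set of rationals that depends on $k$ but not on the data. Using the same random number for the final draw at every instance does not change the expected risk. So the learner can be run from a uniform seed in $\{1,\dots,M_k\}$, for some integer $M_k\ge2$.

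Let $k=k(m)\to\infty$ slowly enough that $3k\le m/2$ and $M_k\le m$. Obtain the seed from the unused examples by the method of \citet{vonneumann1951}. Order the labels and pair up these examples. Each pair with unequal labels gives an independent fair bit, according to which label comes first. Read the bits in blocks of length $\lceil\log_2M_k\rceil$, and use the first block that encodes a valid seed. If there is none, or if $m$ is too small to choose $k\ge1$, follow agent 1 with a fixed tie-break.

Given success, the seed is uniform and independent of the other $3k$ examples. The risk is therefore a convex combination of $R_1(S)$ and a number at most $R_\lambda(S)$, so the learner is reliable. If the label is not almost surely constant, the probability of success tends to one and the limit is unchanged. If it is constant, all agents have zero error, and by reliability so does the learner.
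\end{proof}

\subsection{The Threshold}

The lower bound is a quantitative form of the preceding impossibility. It uses the change of measure from the converse to Stein's lemma.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Choose $N_0\in\NN$ and a real $\theta'$ with $\KL(S\|N_0)<\theta'<\theta$. Fix $z=(x,\pp)$ with $T(\pp)$ nonempty. Take $\bar\eta$ from Lemma~\ref{lem:witness}, and let $N_1$ and $c$ be given by Lemma~\ref{lem:padding} for $(z,\bar\eta)$. For small $t>0$, the redundant setting $N=(1-t)N_0+tN_1$ satisfies
\[
\KL(S\|N)\le\KL(S\|N_0)-\log(1-t)<\theta'.
\]
Let $\psi_m(D)=\ell(L_m(D)(z),\bar\eta)-H(\bar\eta)\in[0,1]$. By \eqref{eq:excess} and $\delta_m$-reliability in $N$, we have $tc\,\EE_{N^m}\psi_m\le\delta_m$. Splitting according to the likelihood ratio gives
\[
\EE_{S^m}\psi_m\ \le\ \frac{e^{m\theta'}\delta_m}{tc}+\Pr_{S^m}\Bigl[\sum_{j=1}^m\log\frac{dS}{dN}(\omega_j)>m\theta'\Bigr].
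\]
The first term tends to zero because $\theta'<\theta$. The second tends to zero by the law of large numbers.

Let $\sigma_m(z)$ be the lottery $L_m(D)(z)$ averaged over $D\sim S^m$. We have shown that $\ell(\sigma_m(z),\bar\eta)\to H(\bar\eta)$. So every weak limit point of $\sigma_m(z)$ is supported on $B(\bar\eta)=F(\pp)$. Since the space of lotteries is compact,
\[
\liminf_m\ell(\sigma_m(z),\eta_S(z))\ \ge\ \min_{a\in F(\pp)}\ell(a,\eta_S(z)).
\]
This also holds when $T(\pp)$ is empty, as then $F(\pp)=A$. Integrating over $z$ and applying Fatou's lemma completes the proof.
\end{proof}

For the upper bound, it is not enough to test for redundancy and then trust a fitted rule. A setting may be far from redundant while the rule fitted at the current sample size is still harmful. We need the test itself to supply a strategy with a known surplus.

\begin{definition}
A \textbf{certificate} is a triple $(f,g,\gamma)$, where $f$ is a continuous function on $\Omega$, $g$ is a strategy, and $\gamma>0$, such that every setting $S'$ with $\EE_{S'}e^f\ge1$ satisfies $R(g,S')\le R_\lambda(S')-\gamma$.
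\end{definition}

\begin{lemma}\label{lem:certificate}
There is a sequence of certificates $(f_j,g_j,\gamma_j)_{j\ge1}$ such that $\sup_j\EE_Sf_j\ge I(S)$ for every setting $S$.
\end{lemma}

\begin{proof}
Fix a countable uniformly dense set of continuous functions on $\Omega$. Let $f_1,f_2,\dots$ be those of its members that satisfy $\max_{N\in\NN}\EE_Ne^f<1$.

We first show that each such $f$ extends to a certificate. The set $\KK$ of settings $S'$ with $\EE_{S'}e^f\ge1$ is convex and compact, and it contains no redundant setting. If $\KK$ is empty, any $g$ and $\gamma$ will do. Otherwise, with $g$ ranging over continuous strategies, the function
\[
S'\mapsto\sup_g\bigl[R_\lambda(S')-R(g,S')\bigr]=R_\lambda(S')-R^*(S')
\]
is lower semicontinuous and positive on $\KK$. Its minimum on $\KK$ is therefore positive. The bracket is continuous and affine in $S'$, and affine in $g$. By the minimax theorem, a single $g$ has $\gamma:=\min_{S'\in\KK}[R_\lambda(S')-R(g,S')]>0$.

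Now let $r<I(S)$ be real. By \eqref{eq:dv} and the minimax theorem on $\NN$, some continuous $f$ satisfies $\EE_Sf+1-u>r$, where $u=\max_{N\in\NN}\EE_Ne^f$. Since $\log u\le u-1$, for small $\epsilon>0$ the function $\tilde f=f-\log u-\epsilon$ satisfies
\[
\EE_S\tilde f>r\qquad\text{and}\qquad\max_{N\in\NN}\EE_Ne^{\tilde f}<1.
\]
Both inequalities survive small uniform perturbations. Hence $\EE_Sf_j>r$ for some $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
For $m<5$, output $w$. Otherwise let $k=\lfloor\sqrt m\rfloor$, and set aside $2k$ examples. Using the others, $\omega_1,\dots,\omega_{m-2k}$, let $J$ be the least index $j$ such that
\begin{equation}\label{eq:pass}
\gamma_j\ge\frac3{\sqrt k}\qquad\text{and}\qquad\sum_{t=1}^{m-2k}f_j(\omega_t)\ge\log\frac{2^j}{\delta_m}.
\end{equation}
If there is no such index, run the learner of Theorem~\ref{thm:exact}(ii) on the $2k$ reserved examples. If $J$ exists, run $L_k^*$ from Lemma~\ref{lem:consistent} on $k$ reserved examples. Use the other $k$ to test its output against $g_J$ at level $\frac12$. The reserved examples are independent of $J$, so by Lemma~\ref{lem:select} the expected risk given $J=j$ is at most
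\begin{equation}\label{eq:given}
\min\{R(g_j,S),R(L_k^*,S)\}+3/\sqrt k.
\end{equation}

\textit{The guarantee.} Fix any setting $S$. Call $j$ bad if $\EE_Se^{f_j}<1$. By Markov's inequality applied to $\prod_te^{f_j(\omega_t)}$, a bad index satisfies \eqref{eq:pass} with probability at most $2^{-j}\delta_m$. So $J$ is bad with probability at most $\delta_m$. If $J$ exists and is not bad, then $R(g_J,S)\le R_\lambda(S)-\gamma_J$, and \eqref{eq:given} is at most $R_\lambda(S)$. If $J$ does not exist, the conditional risk is at most $R_\lambda(S)$ by Theorem~\ref{thm:exact}(ii). Since losses lie in $[0,1]$, we conclude that $R(L_m,S)\le R_\lambda(S)+\delta_m$.

\textit{The limit.} If $J$ exists, the conditional risk is at most $R^*(S)+o(1)$ by \eqref{eq:given}, uniformly in $J$. If not, it is at most $\Rdef(S)+o(1)$. Hence $\limsup_mR(L_m,S)\le\Rdef(S)$. Suppose now that $I(S)>\theta$. Lemma~\ref{lem:certificate} gives a fixed $j$ with $\EE_Sf_j>\theta$. Since $(m-2k)/m\to1$, the law of large numbers shows that this $j$ satisfies \eqref{eq:pass} with probability tending to one. So $J$ exists with probability tending to one, and $R(L_m,S)\to R^*(S)$.
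\end{proof}

\section{Conclusion}

We determined what joint data can achieve when a team must never, in expectation, do worse than its worst member. Data lets the team learn the best way to choose among its members' recommendations. Going beyond the permitted actions requires either an observed conflict or some tolerance for harm. With tolerance $\delta\to0$, the required sample size is asymptotically $\log(1/\delta)/I(S)$, and at that point the full value of collaboration becomes available.

\paragraph{Open Problems.}
The reduction in Proposition~\ref{prop:wrapper} is explicit, but the certificates behind Theorem~\ref{thm:threshold} come from a compactness argument. It would be useful to attain the threshold efficiently and to describe the window around it. Our results do not cover unbounded losses such as the logarithmic loss, or infinite action sets for which $H$ has both flat and curved parts. We have also assumed exact calibration and independent examples. The limits of reliable learning remain open when the human adapts to the deployed rule.

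\end{document}
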